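# Stable Linear Multiplexing at Proportional Joint Sparsity Needs Logarithmically Many Channels or State Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study linear front ends that compress $N$ real channels of length $n$ with a common Fourier support. We prove a lower bound for every such front end with $d$ state variables, however its time-varying weights are chosen. At a fixed compression ratio, and over all supports of size proportional to $n$, the ratio of its upper and lower isometry bounds is at least of order $(\log n/(N+d))^{1-\varepsilon}$. Hence no chipping sequences make a compressive multiplexer of fixed size uniformly stable at a constant fraction of the uniqueness bound, even if the decoder is given the support. Conversely, when $N+d\ge C\log n$, a block-diagonal Gaussian front end meets the standard isometry estimate for a dense Gaussian matrix up to a small additive error. For large $N$, it allows stable recovery, by exhaustive search, arbitrarily close to the uniqueness bound for partially known support. The size $N+d$ required at a fixed ratio and proportional sparsity is therefore of order $\log n$.**

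***Index Terms*—Compressive multiplexer, joint sparsity, partially known support, restricted isometry, lower bounds.**

## I. Introduction

COMPRESSIVE multiplexing acquires $N$ signals $X\in\mathbb R^{n\times N}$ through $q<nN$ measurements $Y=\mathcal A(X)+E$. In an ultrasound probe, the columns of $X$ share a Fourier support of size $k$, of which a part $J_0$ is known.

Besson *et al.* [1] analyze this prior for a matrix $A$ common to all channels. They prove uniqueness when $2k-|J_0|<\operatorname{spark}(A)$, and stability under an asymmetric restricted isometry (ARIP) condition of order at least $3k-2|J_0|$. They then apply their algorithms to the compressive multiplexer (CMUX) [2] at ratio $1/8$. At a fixed ratio, a dimension count allows $k$ to be proportional to $n$. We ask which front ends can be *stable* in that range.

A first group of earlier works gives sufficient conditions. The guarantees for random modulation [2], [3], the random demodulator [4] and random block-diagonal matrices [5] lose several logarithmic factors. For random time samples, Burstein, Iosevich and Krause [6] obtain the order $k\log(2k)\log(2en/k)$. None of these reaches $k$ proportional to $n$.

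A second group gives obstructions. Gelfand widths [7] apply to all linear maps but do not exclude proportional sparsity. The bounds of [8] concern randomly chosen rows. Bourgain's bound for arbitrary sets of Walsh characters, presented in [9], uses the many subgroups of $\mathbb F_2^m$. Olevskii and Ulanovskii [10] show qualitatively that no set of point samples is stable for all spectra of small measure. Closest to our lower bound is the argument that $\Lambda(p)$ sets contain no large parallelepipeds [11], which also concerns point samples of one channel.

We determine the order of the hardware size needed for stability at a fixed ratio. Section II proves a lower bound for arbitrary linear systems with memory, at every rate, and gives a construction that matches it at a fixed ratio. Section III draws the consequences for the setting of [1]. Section IV concludes.

## II. Joint Sparsity with Limited Memory

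### A. Notation

We write $e(\omega)=e^{2\pi i\omega}$ and use $|\cdot|$ for Euclidean norms of vectors and $\|\cdot\|$ for Euclidean norms of signals and outputs. Integrals are over $[0,1]$. The rows of $X$ are $X(0),\dots,X(n-1)$, and

$$\hat X(\xi)=n^{-1/2}\sum_t X(t)e(-\xi t/n),\qquad \|\hat X\|_a=\Big(\sum_{\xi\in\mathbb Z_n}|\hat X(\xi)|^a\Big)^{1/a}.$$

Let $\Sigma(J_0,s)$ be the set of real $X$ such that $\hat X$ has at most $s$ nonzero rows outside $J_0$. It contains $\Sigma_s=\Sigma(\emptyset,s)$.

A *front end* is a linear map $\mathcal A:\mathbb R^{n\times N}\to\mathbb R^q$ in which each output carries a time stamp in $\{0,\dots,n-1\}$. It has *memory at most $d$* if, for every time interval $I$, the submatrix from inputs in $I$ to outputs stamped outside $I$ has rank at most $d$.

This includes every causal time-varying linear system with $d$ state variables, since inputs in $I$ affect later outputs only through the state at the end of $I$. Point sampling, time multiplexing and the CMUX have $d=0$. The random demodulator has $d=1$.

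We measure stability by

$$\kappa_s=\frac{\sup\|\mathcal A(X)\|^2}{\inf\|\mathcal A(X)\|^2},$$

where both extrema are over unit-norm $X\in\Sigma_s$, and $\kappa_s=\infty$ if the infimum is zero. In terms of ARIP constants, $\kappa_s\le(1+U_s)/(1-L_s)$.

### B. A Lower Bound for Every Front End

For $0<a\le1$, define

$$\gamma(a)=\frac12-\frac1a\log_2\int|1+e(\omega)|^a\,d\omega .$$

Then $\gamma(1)=\frac12-\log_2\frac4\pi>0.15$. Since $\int\log|1+e(\omega)|\,d\omega=0$, we have $\gamma(a)\le\frac12$, and $\gamma(a)\to\frac12$ as $a\to0$.

We need a version of Szemerédi's cube lemma [12] whose generators satisfy no small relation.

**Lemma 1.** *Let $Q,r\ge1$ be integers and let $S\subset\{0,\dots,p-1\}$ have at least $\delta p$ elements. Assume $p(\delta/4)^{2^r}\ge(2Q+1)^r$. Then $S$ contains a set*

$$H=\Big\{j_0+\sum_{i\in I}h_i:\ I\subset\{1,\dots,r\}\Big\}$$

*with positive integers $h_i$ such that $\sum c_ih_i\ne0$ for every nonzero $c\in\{-Q,\dots,Q\}^r$.*

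*Proof.* We construct $S_0=S$ and $S_{i+1}=S_i\cap(S_i-h_{i+1})$ with $|S_i|\ge4p(\delta/4)^{2^i}$. At each step, at most $F=Q(2Q+1)^{r-1}$ values of $h$ would create a forbidden relation. The hypothesis gives $|S_i|\ge4F+2$. Summing over the other $h\in\{1,\dots,p-1\}$,

$$\sum_h|S_i\cap(S_i-h)|\ge\binom{|S_i|}2-F|S_i|\ge\frac{|S_i|^2}4 .$$

Some allowed $h$ therefore gives $|S_{i+1}|\ge|S_i|^2/(4p)$. Finally, take any $j_0\in S_r$. □

If $q\le KN$, counting dimensions gives a kernel vector with about $K$ frequencies. The next theorem finds a much more concentrated one when $N+d$ is small.

**Theorem 1.** *Fix $\mu\in(0,1)$, $a\in(0,1]$ and $\gamma\in(0,\gamma(a))$. Let $\mathcal A$ have memory at most $d$ and at most $KN$ outputs, where $2\le K\le\mu n$. Set*

$$\Lambda=\frac{\log K}{N+d}.$$

*Then there is a real $Z\ne0$ with $\mathcal A(Z)=0$ and*

$$\|\hat Z\|_a\le C K^{1/a-1/2}\Lambda^{-\gamma}\|Z\|, \tag{1}$$

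*where $C$ depends only on $\mu,a,\gamma$.*

*Proof.* All constants below depend only on $\mu,a,\gamma$. Choose a symmetric set of more than $K$ and at most $K+2$ frequencies. It supports a nonzero kernel vector. By Hölder's inequality, this proves (1) when $\Lambda$ is bounded. We may thus assume that $\Lambda$, and hence $K\ge e^\Lambda$, is large.

Fix $\gamma'\in(\gamma,\gamma(a))$. By uniform approximation, there is a trigonometric polynomial $P$, of degree at most some constant $Q\ge1$, such that

$$P(\omega)\ge|1+e(\omega)|^a,\qquad \int P\le2^{a(1/2-\gamma')}. \tag{2}$$

*Step 1: short kernel vectors.* Put

$$R=\lfloor\mu n/K\rfloor,\quad \nu=\lceil2/a\rceil,\quad D=\Big\lceil\frac{2(\nu+d/N)}{1-\mu}\Big\rceil,\quad B=D+\nu.$$

Let $\Delta(\omega)=R^{-1}\sum_{t=0}^{R-1}e(-t\omega)$. Define the real pulse $\phi$ by

$$\sum_t\phi(t)e(-t\omega)=\sqrt R\,\Delta(\omega)^\nu .$$

It is supported in $[0,\nu R)$.

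Consider the $p=\lfloor n/(BR)\rfloor$ windows $[jBR,(j+1)BR)$. Since $n/R\ge K$ and $B\le C\log K$, we have $p\ge\sqrt K$. A vector $v=(v_0,\dots,v_{D-1})\in(\mathbb R^N)^D$ defines the signal

$$X_{j,v}(t)=\sum_{l<D}v_l\,\phi(t-(jB+l)R),$$

which is supported in window $j$.

Call a window *good* if fewer than $DN-d$ outputs are stamped in it. We have $DN-d\ge\frac{1+\mu}2BN$, while the total number of outputs is at most $KN\le\mu(p+1)BN$. Hence at least $cp$ windows are good.

For a good window, the map $v\mapsto\mathcal A(X_{j,v})$ has rank less than $DN$, by the memory assumption. Choose a unit vector $v^{(j)}$ in its kernel.

*Step 2: a cube of nearly equal kernel vectors.* The unit sphere of $\mathbb R^{DN}$ has a $\Lambda^{-1/2}$-net of size at most $(3\sqrt\Lambda)^{DN}$. Split $[0,p)$ into $2Q$ equal intervals. By the pigeonhole principle, there are a unit vector $v$ and a set $S$ of $\delta p$ good indices, all in one interval, such that

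$$|v^{(j)}-v|\le\Lambda^{-1/2}\quad(j\in S),\qquad \log(4/\delta)\le C(N+d)\log\Lambda .$$

Let $r$ be the largest integer with $(4/\delta)^{2^r}\le K^{1/4}$. Then

$$c\Lambda/\log\Lambda\le2^r\le\log K. \tag{3}$$

In particular $(2Q+1)^r\le K^{1/4}$, so Lemma 1 gives a cube $H\subset S$. It has $2^r$ elements, and $\sum h_i\le p/(2Q)$. Define

$$Z=2^{-r/2}\sum_{j\in H}X_{j,v^{(j)}} .$$

By linearity, $\mathcal A(Z)=0$.

*Step 3: the spectrum of $Z$.* We have $\sum_tZ(t)e(-t\omega)=\sqrt R\,\Delta(\omega)^\nu F(R\omega)$, where

$$F(\omega)=2^{-r/2}\sum_{j\in H}\sum_{l<D}v_l^{(j)}e(-(jB+l)\omega),\qquad\int|F|^2=1.$$

Since $|\Delta(\omega)|\ge2/\pi$ for $|\omega|\le1/(2R)$, Parseval's identity gives

$$\|Z\|\ge(2/\pi)^\nu. \tag{4}$$

Introduce the average

$$\mathcal M[f]=\frac Rn\sum_{\xi\in\mathbb Z_n}|\Delta(\xi/n)|^2f(R\xi/n).$$

The polynomial $|\Delta|^2$ has degree less than $R$ and mean $1/R$. Expanding in characters shows that $\mathcal M[f]=\int f$ whenever $f$ is a trigonometric polynomial of degree at most $n/R-1$. In particular, $\mathcal M$ is a probability average. As $|\Delta|\le1$ and $\nu a\ge2$,

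$$\|\hat Z\|_a^a\le(n/R)^{1-a/2}\,\mathcal M[|F|^a]. \tag{5}$$

Write $F=F_0+F_1$, where $F_0$ is obtained by replacing every $v^{(j)}$ with $v$:

$$F_0(\omega)=2^{-r/2}e(-j_0B\omega)V(\omega)\prod_{i=1}^r\big(1+e(-h_iB\omega)\big),\qquad V(\omega)=\sum_{l<D}v_le(-l\omega).$$

By (2),

$$|F_0|^a\le2^{-ar/2}(1+|V|^2)\prod_iP(h_iB\omega).$$

Both the right side and $|F_1|^2$ have degree at most $D+Bp/2\le n/R-1$.

The frequencies on the right side have the form $l+B\sum c_ih_i$, with $|l|<B$ and $|c_i|\le Q$. By Lemma 1, such a frequency vanishes only if $l=0$ and $c=0$. Therefore

$$\mathcal M[|F_0|^a]\le2\cdot2^{-ar/2}\Big(\int P\Big)^r\le2\cdot2^{-ar\gamma'}\le C\Lambda^{-a\gamma},$$

using (3). Also,

$$\mathcal M[|F_1|^a]\le\Big(\int|F_1|^2\Big)^{a/2}\le\Lambda^{-a/2}.$$

Since $|F|^a\le|F_0|^a+|F_1|^a$ and $n/R\le2K/\mu$, (1) follows from (4) and (5). □

The use of a cube and its product spectrum goes back to [11]. Steps 1 and 2 make it available for systems that mix channels and times.

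**Corollary 1.** *Let $\mathcal A$, $\mu$, $K$ and $\Lambda$ be as in Theorem 1, and let $2\le s\le n$. Then*

$$\kappa_s\ge c_\mu\,\frac sK\,\Lambda^{0.3}. \tag{6}$$

*Moreover, if $s\ge\eta K$ with $\eta>0$, then for every $\varepsilon\in(0,1)$,*

$$\kappa_s\ge c_{\mu,\eta,\varepsilon}\,\Lambda^{1-\varepsilon}. \tag{7}$$

*Proof.* Assume $\kappa_s<\infty$ and take $Z$ from Theorem 1. Order the frequencies by decreasing $|\hat Z(\xi)|$, keeping $\xi$ and $-\xi$ together. Split them into consecutive symmetric groups of size $s-1$ or $s$, with the last possibly smaller. This writes $Z=\sum_{j\ge0}Z_j$ with $Z_j\in\Sigma_s$.

For $j\ge1$, each row of $\hat Z_j$ has norm at most $(s-1)^{-1/a}\|\hat Z_{j-1}\|_a$. As $a\le1$,

$$\tau:=\sum_{j\ge1}\|Z_j\|\le2^{1/a}s^{1/2-1/a}\|\hat Z\|_a .$$

The identity $\mathcal A(Z_0)=-\sum_{j\ge1}\mathcal A(Z_j)$ gives $\|Z_0\|\le\sqrt{\kappa_s}\,\tau$. Thus $\|Z\|\le2\sqrt{\kappa_s}\,\tau$, and (1) yields

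$$\kappa_s\ge c\,(s/K)^{2/a-1}\Lambda^{2\gamma}.$$

For (6), take $a=1$ and $\gamma=0.15$. For (7), take $\gamma=(1-\varepsilon)/2$ and $a$ small enough. □

This restricts every decoder. Normalize $\mathcal A$ to have maximal gain one on $\Sigma_s$. Suppose that, on every support of size $s$, a decoder has error at most $\beta\|E\|$ for all signals and all $E$. Comparing the signal $0$ without noise and the signal $X$ with $E=-\mathcal A(X)$ gives $\beta\ge\sqrt{\kappa_s}$. The argument still applies if the decoder is given that support.

### C. A Matching Front End

Split time into $p=\lceil n/T\rceil$ blocks of length $T\le n$, padding the last with zeros. Let $x_b\in\mathbb R^{TN}$ collect the entries of $X$ in block $b$. Define

$$\mathcal A(X)=m^{-1/2}(G_bx_b)_{b=1}^p, \tag{8}$$

where the $G_b$ are independent $m\times TN$ standard Gaussian matrices. This front end uses $m$ accumulators, read and reset at the end of each block. Its memory is at most $m$, and is zero if $T=1$.

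For $1\le s\le n$, set $\ell=\log(n/s)$ and

$$W(J_0,s)^2=N|J_0|+s\big(N+2\sqrt{N\ell}+2\ell\big). \tag{9}$$

This is the usual upper estimate for the squared Gaussian width of $\mathcal U=\{X\in\Sigma(J_0,s):\|X\|=1\}$. Write $\|Z\|_*=\sup_{X\in\mathcal U}\langle Z,X\rangle$, so that $\|Z\|_*\le\|Z\|$.

The difficulty is that a signal may distribute its energy among the blocks in a way that depends on the $G_b$. The next lemma shows that this costs only an additive term.

**Lemma 2.** *Let $n\ge2$ and let $g_1,\dots,g_p\in\mathbb R^{TN}$ be independent standard Gaussian vectors. For $w\in[0,\infty)^p$, let $w\cdot g$ be the signal equal to $w_bg_b$ on block $b$, with padded entries discarded. Then*

$$\Gamma:=\mathbb E\sup_{|w|\le1}\|w\cdot g\|_*\le W(J_0,s)\sqrt{T/n}+C\sqrt{\log(nN)},$$

*where $C$ is absolute.*

We use Talagrand's inequality [13]: a law with relative entropy $D$ with respect to the standard Gaussian law can be coupled to it with mean squared distance at most $2D$. The sequential coupling follows Marton [14], and bounding selection bias by information follows [15]. Charging descriptions by squared amplitude, from the largest down, is also a feature of [6].

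*Proof.* Round a measurable maximizer $w$ down to multiples of $1/(nN)$. This changes the expected value by at most $\mathbb E\|\mathbf 1\cdot g\|/(nN)\le1$. Let $Z$ be the resulting signal.

List the blocks as $b_1,\dots,b_p$ so that their weights satisfy $u_1\ge\dots\ge u_p$, breaking ties by index. Then $\sum u_i^2\le1$. Put $\sigma_i=(b_i,u_i)$ and $y_i=g_{b_i}$. Each $\sigma_i$ lies in a set of size $M=p(nN+1)$.

*Step 1: information.* Reveal $\sigma_1,y_1,\sigma_2,y_2,\dots$ in this order. Let $\pi_i$ be the conditional probability of the observed $\sigma_i$ given the past. Let $f_i$ be the conditional density of $y_i$ given the past and $\sigma_i$, relative to the Gaussian law and evaluated at the observed value.

Fix values of $\sigma_1,\dots,\sigma_j$. The probability that they occur and that $(y_1,\dots,y_j)$ lies in a given set is at most the Gaussian measure of that set, because the specified blocks are distinct. The joint density is therefore at most one, so almost surely

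$$\sum_{i\le j}\log(\pi_if_i)\le0\qquad(1\le j\le p).$$

Multiply by $u_j^2-u_{j+1}^2\ge0$, with $u_{p+1}=0$, and sum over $j$. This gives

$$\sum_iu_i^2\log f_i\le\sum_iu_i^2\log(1/\pi_i).$$

Let $D_i$ be the relative entropy of the conditional law of $y_i$. Since $u_i$ is revealed before $y_i$, the left side has expectation $\mathbb E\sum u_i^2D_i$. On the right, use

$$\log(1/\pi_i)\le2\log M+\frac1{M^2\pi_i},\qquad\mathbb E\frac1{\pi_i}\le M.$$

We obtain

$$\mathbb E\sum_iu_i^2D_i\le2\log M+1. \tag{10}$$

*Step 2: coupling.* Given the past and $\sigma_i$, couple $y_i$ optimally to a standard Gaussian vector $y_i'$, using fresh auxiliary randomness. Each earlier $y_j'$ is a function of revealed variables and independent randomness. Hence $y_i'$ is still standard Gaussian after conditioning on these vectors as well.

Let $Z'$ equal $u_iy_i'$ on block $b_i$. The blocks are disjoint, so Talagrand's inequality and (10) give

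$$\mathbb E\|Z-Z'\|^2\le4\log M+2. \tag{11}$$

*Step 3: the spectrum of $Z'$.* Fix $\xi$ and view $\zeta(\xi)=\sqrt{n/T}\,\hat Z'(\xi)$ as a vector in $\mathbb R^{2N}$. It is a sum of conditionally centered Gaussian increments. The covariance of increment $i$ consists of $N$ blocks of size $2\times2$, each with trace at most $u_i^2$. Its operator norm is thus at most $u_i^2$, and its trace is at most $Nu_i^2$. In particular, $\mathbb E|\zeta(\xi)|^2\le N$.

For $0<\lambda<1/2$ and $0\le\rho\le1$, put

$$\Psi_\rho(z)=(1-2\lambda\rho)^{-N/2}\exp\Big(\frac{\lambda|z|^2}{1-2\lambda\rho}\Big).$$

For a centered Gaussian vector $\chi$ with covariance $\Theta$,

$$\mathbb Ee^{t|z+\chi|^2}=\det(I-2t\Theta)^{-1/2}\exp\big(t\,z^\top(I-2t\Theta)^{-1}z\big)$$

whenever $I-2t\Theta$ is positive definite. If $\Theta$ has operator norm at most $v\le\rho$ and trace at most $Nv$, convexity of $-\log(1-x)$ then gives $\mathbb E\Psi_{\rho-v}(z+\chi)\le\Psi_\rho(z)$. Apply this to the successive increments, starting from $\rho=1$. Since $\Psi_0\le\Psi_\rho$,

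$$\mathbb Ee^{\lambda|\zeta(\xi)|^2}\le(1-2\lambda)^{-N/2}.$$

Jensen's inequality now yields

$$\mathbb E\max_{|J_1|=s}\frac1s\sum_{\xi\in J_1}|\zeta(\xi)|^2\le\frac1\lambda\log\Big(\frac1s\sum_\xi\mathbb Ee^{\lambda|\zeta(\xi)|^2}\Big)\le\frac\ell\lambda+N+\frac{N\lambda}{1-2\lambda}.$$

The infimum over $\lambda$ is $N+2\sqrt{N\ell}+2\ell$. Adding the frequencies in $J_0$ gives $\mathbb E\|Z'\|_*^2\le W(J_0,s)^2T/n$. Together with (11), this proves the lemma. □

**Theorem 2.** *Fix $n\ge2$, $J_0\subset\mathbb Z_n$ and $1\le s\le n$. With probability at least $1-2/n$, the front end (8) satisfies*

$$\big|\,\|\mathcal A(X)\|-1\,\big|\le W(J_0,s)\sqrt{\frac T{nm}}+C\sqrt{\frac{\log(nN)}m} \tag{12}$$

*for all unit-norm $X\in\Sigma(J_0,s)$, where $C$ is absolute.*

*Proof.* Write $GX=(G_bx_b)_b$. Let $g_b\in\mathbb R^{TN}$, $g_b'\in\mathbb R^m$ and $g_b''\in\mathbb R$ be standard Gaussian, independent of each other and of $G$.

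*Upper bound.* For $X\in\mathcal U$ and unit $y=(y_b)\in\mathbb R^{mp}$, compare

$$\sum_b\langle y_b,G_bx_b\rangle\qquad\text{and}\qquad\sum_b\big(|y_b|\langle g_b,x_b\rangle+|x_b|\langle g_b',y_b\rangle\big).$$

Take two indices and one block. Let $t,t'$ be the two values of $|x_b||y_b|$. Let $\alpha$ be the inner product of the two unit directions of $x_b$, and $\beta$ that of the two unit directions of $y_b$. The increment variance of the second process exceeds that of the first by

$$(t-t')^2+2tt'(1-\alpha)(1-\beta)\ge0.$$

By the Sudakov–Fernique inequality, the second process has the larger expected supremum. Hence

$$\mathbb E\sup_{\mathcal U}\|GX\|\le\Gamma+\mathbb E\max_b|g_b'|\le\Gamma+\sqrt m+\sqrt{2\log p}.$$

*Lower bound.* For $X\in\mathcal U$, put $z_b=|x_b|x_b$, so that $\sum|z_b|=1$. For a family $\theta=(\theta_b)$ of unit vectors in $\mathbb R^m$, define

$$\Phi_{X,\theta}=\sum_b\big(\langle\theta_b,G_bz_b\rangle+g_b''|z_b|\big),\qquad \Phi'_{X,\theta}=\sum_b\big(|z_b|\langle g_b',\theta_b\rangle+\langle g_b,z_b\rangle\big).$$

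At indices $(X,\theta)$ and $(\tilde X,\tilde\theta)$, the covariance of $\Phi$ minus that of $\Phi'$ is

$$\sum_b\big(1-\langle\theta_b,\tilde\theta_b\rangle\big)\big(|z_b||\tilde z_b|-\langle z_b,\tilde z_b\rangle\big).$$

This is nonnegative, and it vanishes when $X=\tilde X$. Under these two conditions, Gordon's comparison theorem [16] gives

$$\mathbb E\min_X\max_\theta\Phi_{X,\theta}\ge\mathbb E\min_X\max_\theta\Phi'_{X,\theta}.$$

By Cauchy–Schwarz, $\max_\theta\Phi_{X,\theta}\le\|GX\|+\max_bg_b''$. Also,

$$\max_\theta\Phi'_{X,\theta}\ge\min_b|g_b'|-\sup_{|w|\le1}\|w\cdot g\|_*.$$

Consequently,

$$\mathbb E\inf_{\mathcal U}\|GX\|\ge\sqrt m-1-2\sqrt{2\log p}-\Gamma.$$

Both extrema are 1-Lipschitz functions of the entries of $G$. By Gaussian concentration, each deviates in the unfavorable direction by more than $\sqrt{2\log n}$ with probability at most $1/n$. Dividing by $\sqrt m$ and applying Lemma 2 proves (12). □

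If $T$ divides $n$, the first term of (12) is $W(J_0,s)/\sqrt q$. This is the leading term of Gordon's estimate for a dense Gaussian matrix with $q$ rows, including its constant. Once each block has a large multiple of $\log(nN)$ rows, the extra logarithmic factors of [5] are therefore unnecessary for Fourier sparsity.

## III. Consequences for Ultrasound Multiplexers

### A. The Memoryless Architecture

In [1], each cable carries a modulated sum of $N_t\ge2$ channels, and different cables use disjoint groups of channels. Apply Corollary 1 to one group, with $N=N_t$, $d=0$, $\mu=1/2$ and $K=n/N_t\ge2$.

The ARIP hypothesis of [1, Theorem 3], when imposed on this operator, implies $\kappa_k\le2$. By (6), for $k\ge2$ it can hold only if

$$k\le C\,\frac n{N_t}\Big(\frac{N_t}{\log(n/N_t)}\Big)^{0.3}.$$

This applies to all real chipping sequences, binary or not. For $N_t=o(\log n)$, the hypothesis covers only a vanishing fraction of the dimension bound $n/N_t$.

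Adapting the chips to $J_0$ does not remove the obstruction for the unknown frequencies, because $\Sigma_s\subset\Sigma(J_0,s)$. If $N_t$ is fixed and a fixed fraction of the frequencies is unknown, (7) forces a worst-case noise gain of at least $(\log n)^{1/2-o(1)}$, for every decoder.

These statements are asymptotic and concern the worst support. They do not contradict the experiment in [1].

### B. Reaching the Uniqueness Bound

**Corollary 2.** *For $\mu,\varepsilon\in(0,1)$, there are $C_1$ and $n_0$ with the following property. If $n\ge n_0$ and $N+d\ge C_1\log n$, there is a random front end with memory at most $d$ and at most $\mu nN$ outputs, whose law does not depend on the support. Fix $J_0$ and $1\le s\le n/2$ such that*

$$W(J_0,2s)^2\le(1-\varepsilon)\mu nN. \tag{13}$$

*With probability at least $1-2/n$, its gain on $\Sigma(J_0,2s)$ lies between $\varepsilon/4$ and $2$. On that event, for every $X\in\Sigma(J_0,s)$ and every $E$, any minimizer $X^\sharp$ of $\|Y-\mathcal A(\cdot)\|$ over $\Sigma(J_0,s)$ satisfies*

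$$\|X^\sharp-X\|\le\frac8\varepsilon\|E\|.$$

*Proof.* Use (8) with

$$T=\max\Big\{1,\Big\lfloor\frac{C_1\log n}{2N}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac{\mu nN}{\lceil n/T\rceil}\Big\rfloor .$$

There are at most $\mu nN$ outputs. If $T=1$, the memory is zero. Otherwise $N\le\frac14C_1\log n$, so $m\le NT\le\frac12C_1\log n\le d$.

In both cases, $NT\ge\max\{N,\frac14C_1\log n\}$. Taking first $C_1$ and then $n_0$ large ensures that $\sqrt{\mu NT/m}\le1+\varepsilon/8$ and that the last term of (12) is at most $\varepsilon/8$. By (13), the right side of (12), with $2s$ in place of $s$, is then at most $1-\varepsilon/4$.

Finally, $X^\sharp-X\in\Sigma(J_0,2s)$ and $\|\mathcal A(X^\sharp-X)\|\le2\|E\|$. □

For every $N\ge1$, condition (13) holds with $J_0=\emptyset$ and $s\le\rho n$, for some $\rho>0$ depending only on $\mu$ and $\varepsilon$. Conversely, (7) with $K=\mu n$ shows that bounded $\kappa_s$ at proportional sparsity requires $N+d\ge c\log n$. The two bounds on $N+d$ agree up to a constant factor.

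To compare with [1, Theorem 1], put $k=|J_0|+s$. From (9),

$$W(J_0,2s)^2\le N(2k-|J_0|)+2n\sqrt N .$$

Thus (13) holds whenever

$$\frac{2k-|J_0|}n+\frac2{\sqrt N}\le(1-\varepsilon)\mu .$$

For symmetric $J_0$, counting dimensions shows that even noiseless uniqueness requires $2k-|J_0|\le\mu n+O(1)$. With many channels and $N+d$ a large multiple of $\log n$, that bound can be approached with a noise gain independent of $n$.

## IV. Conclusion

At a fixed compression ratio, a linear front end that is stable on all joint Fourier supports of proportional size needs order $\log n$ channels or state variables. The same order suffices to meet the dense Gaussian estimate, with or without a known part of the support.

Below this threshold, we do not determine the optimal exponents in (6) and (7). Our construction uses real weights and either accumulators or mixing across cables. We also do not give an efficient decoder near the uniqueness bound.

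## References

[1] A. Besson, D. Perdios, Y. Wiaux, and J.-Ph. Thiran, "Joint sparsity with partially known support and application to ultrasound imaging," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[2] J. P. Slavinsky, J. N. Laska, M. A. Davenport, and R. G. Baraniuk, "The compressive multiplexer for multi-channel compressive sensing," in *Proc. IEEE ICASSP*, 2011.

[3] J. Romberg and R. Neelamani, "Sparse channel separation using random probes," *Inverse Problems*, vol. 26, 2010.

[4] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[6] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

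[7] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[8] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," in *Proc. IEEE FOCS*, 2019.

[9] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Majorizing measures and proportional subsets of bounded orthonormal systems," *Rev. Mat. Iberoam.*, vol. 24, 2008.

[10] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

[11] J. J. F. Fournier and L. Pigno, "Analytic and arithmetic properties of thin sets," *Pacific J. Math.*, vol. 105, 1983.

[12] E. Szemerédi, "On sets of integers containing no four elements in arithmetic progression," *Acta Math. Acad. Sci. Hungar.*, vol. 20, 1969.

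[13] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[15] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[16] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.
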